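# Online Nonconvex Optimization with Predictions and Switching Costs: Fundamental Limits and a Computational Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider online optimization over $T$ stages with smooth, possibly nonconvex costs on a compact convex set, quadratic switching costs, and exact predictions for $W\ge2$ stages. Performance is measured by local regret, the squared first-order residual of the total cost at the trajectory played. We give a deterministic algorithm with local regret $O(\min\{L_T,T/W\}/W^2)$ in every dimension, where $L_T$ is the path length of the stage minimizers. On a Euclidean ball in $\mathbb R^n$, with $T/W$ and $L_T$ above fixed constants, no randomized algorithm has a better rate. Our algorithm solves nonconvex subproblems globally, and heavy computation is unavoidable. In the same setting, an algorithm that makes $Q$ value and gradient queries, with $Q+T\le e^{n/200}/4$, has local regret $\Omega(T/W)$ even for bounded $L_T$. Receding horizon gradient descent with a random number of iterations attains $O(T/W)$. When costs are given as programs and the path length is unrestricted, the bound $\Omega(T/W)$ holds for all polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.**

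## I. Introduction

In online optimization with switching costs, a decision maker selects actions $x_1,\dots,x_T$ one at a time. It pays a stage cost $f_t(x_t)$ and a penalty for the change $x_t-x_{t-1}$. Since the penalty links the stages, a forecast of the next $W$ costs is valuable. Receding horizon control exploits the forecast by solving a $W$-stage problem before each decision.

Li, Qu and Li [1] asked whether this much computation is needed. For strongly convex and smooth costs, they showed that $W+1$ gradient evaluations per stage give dynamic regret exponentially small in $W$, and that no algorithm achieves faster than exponential decay. Their approach was later extended to linear dynamics [2] and proximal updates [3]. Many applications of predictive control are not convex, however, and there two questions arise.

*The value of prediction:* A nonconvex problem may have two very different plans of almost equal cost. A distant event can reverse their order, so the optimal action today can depend strongly on the far future. How nearly can an online trajectory satisfy the optimality conditions of the full problem?

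*The value of computation:* Offline, gradient descent finds approximately stationary trajectories efficiently. Do efficient methods also make the best use of a prediction window?

The closest work is that of Lin, Goel and Wierman [4]. They obtain competitive ratio $1+O(1/W)$ for nonconvex costs under a growth condition, using randomization and global optimization. Their trajectories are pieced together from finite-horizon plans, and stationarity at the junctions is not controlled. The exponential guarantees for nonlinear predictive control in [5], [6] rest on second-order or perturbation conditions that exclude the competing plans described above. Our metric is in the spirit of the local regret of [7], [8]. Those papers have no switching costs, and their window averages past losses. Computational separations between offline and online optimization are known in other models [9], [10], and exact planning with transition lookahead in Markov decision processes is NP-hard [11]. We know of no earlier answer to either question above.

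*Contribution of this paper:* We determine the optimal order of the local regret, the sum of the squared first-order residuals, both with and without limits on computation. Table I summarizes the results.

**TABLE I.** Optimal local regret for smooth nonconvex costs on a ball of diameter $D$ in $\mathbb R^n$. Here $W\ge2$, $T/W$ exceeds a constant, and $2D\le L_T\le DT$. Hidden constants do not depend on $n,T,W,L_T$.

| Algorithms | Local regret | Attained by |
|---|---|---|
| Unlimited computation | $\Theta(\min\{L_T,T/W\}/W^2)$ | RHWA (Section IV) |
| $Q$ queries, $(W+1)T\le Q\le \frac14e^{n/200}-T$ | $\Theta(T/W)$ | Randomized RHGD |

The first row rests on a new algorithm, Receding Horizon Weighted Advantage (RHWA). Its guarantee does not depend on the dimension or on the smoothness constant of the stage costs. The second row shows that the Receding Horizon Gradient Descent (RHGD) of [1], with a random number of iterations, has the optimal rate over an exponentially wide range of query budgets. We also prove the $\Omega(T/W)$ bound for polynomial-time algorithms that can read the cost functions, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and unrestricted path length.

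Consequently, local regret $O(T/W^3)$ is achievable offline with $O(W^3)$ gradients per stage, and online with exponential computation. In high dimension, no algorithm that is both online and efficient achieves this rate.

### A. Notations

We use the Euclidean norm and write $[T]=\{1,\dots,T\}$. For a convex set $X$, $\Pi_X$ is the projection onto $X$ and $\mathcal N_X(x)$ is the outward normal cone at $x$.

## II. Problem Formulation

Let $X\subset\mathbb R^n$ be compact and convex with diameter $D$. Fix $x_0\in X$ and $\beta,l,G>0$. The total cost of $x\in X^T$ is

$$C_1^T(x)=\sum_{t=1}^Tc_t(x_{t-1},x_t),\qquad c_t(u,x)=f_t(x)+\frac\beta2\|x-u\|^2.$$

Each $f_t$ belongs to the class $\mathcal F_X(l,G)$ of differentiable functions whose gradient on $X$ is $l$-Lipschitz and has norm at most $G$. This is the model of [1] with convexity removed.

An online algorithm knows the parameters, including $T$. It selects $x_t$ using $f_1,\dots,f_{t+W-1}$ and private randomness. The cost sequence is fixed in advance.

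**Example 1.** *(Economic Dispatch.)* Let $x_t$ be the generator outputs and let the switching cost model ramping. Smooth generation costs with ripples, as used to model valve-point effects, give nonconvex $f_t$.

**Example 2.** *(Tracking with Obstacles.)* Let $f_t$ be a tracking error plus a smooth obstacle penalty. Passing an obstacle on the left and on the right are then competing plans.

### A. Performance Metrics

The partial gradients of $C_1^T$ are

$$g_t=\nabla f_t(x_t)+\beta(2x_t-x_{t-1}-x_{t+1})\quad(t<T),\qquad g_T=\nabla f_T(x_T)+\beta(x_T-x_{T-1}).$$

Define the stage residuals and their sum of squares by

$$r_t=\operatorname{dist}\big(0,\ g_t+\mathcal N_X(x_t)\big),\qquad R(x)=\sum_{t=1}^Tr_t^2.$$

Thus $r_t$ is the largest rate at which a feasible change of $x_t$ would have reduced the total cost in hindsight. For $\alpha$-strongly convex costs we have $C_1^T(x)-\min C_1^T\le R(x)/(2\alpha)$, so $R$ controls the regret studied in [1].

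Let $\theta_t$ be the lexicographically smallest global minimizer of $f_t$ on $X$, and let $\theta_0=x_0$. Let $\mathcal L_T$ be the set of sequences in $\mathcal F_X(l,G)$ with path length $\sum_t\|\theta_t-\theta_{t-1}\|\le L_T$. The choice $L_T=DT$ imposes no restriction. The *local regret* and *dynamic regret* of an algorithm $\mathcal A$ are

$$\mathrm{LReg}(\mathcal A,L_T)=\sup_{\mathcal L_T}\mathbb E\,R(x^{\mathcal A}),\qquad \mathrm{Reg}(\mathcal A,L_T)=\sup_{\mathcal L_T}\mathbb E\big[C_1^T(x^{\mathcal A})-\min_{X^T} C_1^T\big].$$

## III. Classic Approaches

### A. Receding Horizon Gradient Descent

Let $L=l+4\beta$. Start from the trajectory $x^{(0)}$ of projected online gradient descent, and consider the offline iteration

$$x^{(k)}=\Pi_{X^T}\big(x^{(k-1)}-\nabla C_1^T(x^{(k-1)})/L\big).$$

RHGD with window $k$ plays exactly $x^{(k)}$ [1, Theorem 2]. This identity only reorders the updates, so it does not need convexity. *Randomized RHGD* draws $k$ uniformly from $[W]$ at the start and plays $x^{(k)}$.

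**Theorem 1.** *For $W\ge1$, randomized RHGD evaluates at most $(W+1)T$ gradients and satisfies*

$$\mathrm{LReg}(\mathrm{RHGD},L_T)\le 8L\Big(GD+\frac{\beta D^2}2\Big)\frac TW.$$

The proof is the standard descent argument and appears in Appendix A.

### B. Optimization-Based Control

One can also solve consecutive $W$-stage problems exactly and concatenate the solutions. Residuals then vanish except at the junctions, where they are at most $\beta D$. This again gives $O(T/W)$. In convex problems, junctions can be smoothed by averaging overlapping plans. Here an average of stationary plans need not be close to stationary, so another way of changing plans is needed.

## IV. An Optimal Algorithm

Let $m=\lfloor W/2\rfloor\ge1$ and $K=\lceil T/m\rceil$. Put $s_k=(k-1)m$ for $k\le K$ and $s_{K+1}=T$. Block $k$ consists of stages $s_k+1,\dots,s_{k+1}$. When a block starts, its costs and those of the next block are known.

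### A. Advantages

Give block $k<K$ the provisional terminal cost $P_k(x)=\frac\beta2\|x-\theta_{s_{k+1}}\|^2$, and let $P_K=0$. For $t$ in block $k$, define value functions and advantages by

$$V^k_{s_{k+1}}=P_k,\qquad V^k_{t-1}(u)=\min_{x\in X}\big[c_t(u,x)+V_t^k(x)\big],$$

$$A_t(u,x)=c_t(u,x)+V^k_t(x)-V^k_{t-1}(u)\ge0.$$

For each $u$, some $x$ has $A_t(u,x)=0$. We call such an $x$ *greedy*. Let $U_k=V^k_{s_k}$, and for $k<K$ let

$$\Delta_k=U_{k+1}-P_k.$$

This is the correction to the provisional terminal cost that becomes available when block $k+1$ is revealed.

### B. Receding Horizon Weighted Advantage

Let $p_i=\sin^2(\pi i/(2m))$. For $t=s_k+i$ with $i\in[m]$, put

$$w_t=1/p_i,\qquad \gamma_t=1-p_{i-1}/p_i.$$

Then $\gamma_t=1$ when $i=1$, and $w_t=1$ when $i=m$. For $i\ge2$,

$$w_t=(1-\gamma_t)w_{t-1},\qquad w_{t-1}-w_t=\gamma_tw_{t-1}>0.\tag{1}$$

Each action $x_t$ has a companion $y_t\in X$ that is never played. For $k<K$ and $s=s_k$, define

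$$J_k=\sum_{t=s+1}^{s+m}w_t\Big[A_t(x_{t-1},x_t)+\frac{\beta\gamma_t}2\|x_t-y_t\|^2\Big]+\sum_{t=s+2}^{s+m}(w_{t-1}-w_t)A_t(x_{t-1},y_t)+\Delta_k(x_{s+m}).$$

**Algorithm 1** Receding Horizon Weighted Advantage

1. For $k=1,\dots,K-1$, with $s=s_k$:
   - Fix a point $y_{s+1}$ with $A_{s+1}(x_s,y_{s+1})=0$.
   - Minimize $J_k$ over $x_{s+1},\dots,x_{s+m},y_{s+2},\dots,y_{s+m}\in X$.
   - Play $x_{s+1},\dots,x_{s+m}$.
2. In block $K$, play greedy actions and set $y_t=x_t$.

All minima exist by continuity and compactness. Since $2m\le W$, the algorithm is online.

The weights make early departures from the provisional plan expensive and late departures cheap. Varying weights distort the optimality conditions. Because they multiply advantages, the distortion is proportional to the departure from the greedy action, and these departures have a bounded total budget in each block. The companions make the nonsmooth value functions cancel from the optimality conditions.

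Several ingredients have precedents. Advantages are a form of the rotated costs of economic predictive control [12], stage-dependent weights are used in [13], and ending a plan at a stage minimizer appears in [4]. The companions are an instance of doubling variables [14]. The smooth subsolutions of weak KAM theory [15] suggested that a rotated cost could control residuals.

## V. Performance Guarantee

**Theorem 2.** *Let $W\ge2$ and $m=\lfloor W/2\rfloor$. For every compact convex $X$ and every class $\mathcal F_X(l,G)$,*

$$\mathrm{LReg}(\mathrm{RHWA},L_T)\le\frac{8\pi^2\beta^2D}{m^2}\min\Big\{L_T,\frac{DT}m\Big\}.$$

*The same algorithm satisfies $\max_tr_t\le9\beta D/m$ and*

$$\mathrm{Reg}(\mathrm{RHWA},L_T)\le\beta D\min\{L_T,\,2DT/m\}.$$

We comment on the bounds first. None of them involves $n$, $l$ or $G$. The first improves Theorem 1 by a factor of order $W^2$, and it is independent of $T$ when $L_T$ is bounded. The last shows that the small residuals are not obtained by following a costly stationary trajectory.

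The proof uses two lemmas. Write $\delta_t=\|x_t-y_t\|$ and set $\gamma_{T+1}\delta_{T+1}=0$.

**Lemma 1.** *For all $t\in[T]$, $r_t\le\beta(\gamma_t\delta_t+\gamma_{t+1}\delta_{t+1})$.*

*Proof.* Since $x_T$ minimizes $c_T(x_{T-1},\cdot)$, we have $r_T=0$. For $t<T$, we claim that $x_t$ minimizes over $X$ the function

$$h_t(x)=c_t(x_{t-1},x)+\frac{\beta\gamma_t}2\|x-y_t\|^2+(1-\gamma_{t+1})c_{t+1}(x,x_{t+1})+\gamma_{t+1}c_{t+1}(x,y_{t+1}).$$

Suppose first that $t$ and $t+1$ lie in the same block $k<K$. Vary only $x_t$ in $J_k$. The coefficient of $V_t^k(x_t)$ is $w_t-w_{t+1}-(w_t-w_{t+1})=0$. By (1), what remains is $w_th_t(x_t)$ plus a constant.

Next, suppose that $t$ ends a block $k<K$. Then $w_t=1$ and $P_k$ cancels, so $x_t$ minimizes

$$c_t(x_{t-1},x)+\frac{\beta\gamma_t}2\|x-y_t\|^2+U_{k+1}(x).$$

We have $U_{k+1}(x)\le c_{t+1}(x,y_{t+1})+V^{k+1}_{t+1}(y_{t+1})$, with equality at $x_t$ because $y_{t+1}$ is greedy. Replacing $U_{k+1}$ by this upper bound leaves $x_t$ a minimizer. Since $\gamma_{t+1}=1$, the claim follows.

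In block $K$, $x_t$ minimizes $c_t(x_{t-1},\cdot)+V_t^K$. The same upper-bound argument applies, with $y_t=x_t$ and $y_{t+1}=x_{t+1}$.

In all cases, $0\in\nabla h_t(x_t)+\mathcal N_X(x_t)$. The lemma follows from

$$\nabla h_t(x_t)=g_t+\beta\gamma_t(x_t-y_t)+\beta\gamma_{t+1}(x_{t+1}-y_{t+1}).\qquad\square$$

**Lemma 2.** *For $k<K$, let $E_k=\frac{\beta m^2}{2\pi^2}\sum_t\gamma_t^2\delta_t^2$, where sums run over block $k$. Then*

$$E_k+\sum_tA_t(x_{t-1},x_t)\le\max_X\Delta_k-\Delta_k(x_{s_{k+1}})\le\beta D^2.\tag{2}$$

*Proof.* Abbreviate $A_t=A_t(x_{t-1},x_t)$. A greedy trajectory starting with $y_{s_k+1}$, with each companion equal to its action, makes both sums in $J_k$ vanish. Hence $\min J_k\le\max\Delta_k$.

We next show that

$$A_t\ge\frac\beta2(1-\gamma_t)\delta_t^2.\tag{3}$$

At the first stage of the block, $\gamma_t=1$ and (3) is immediate. At other stages, replacing $y_t$ by $x_t$ cannot decrease $J_k$. Therefore $(w_{t-1}-w_t)A_t\ge w_t\beta\gamma_t\delta_t^2/2$, which is (3) by (1).

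Since $w_t\ge1$, (3) implies

$$w_t\Big[A_t+\frac{\beta\gamma_t}2\delta_t^2\Big]\ge A_t+\frac\beta2(w_t-1+\gamma_t)\delta_t^2.\tag{4}$$

For $t=s_k+i$, let $a=\pi i/(2m)$ and $b=\pi(i-1)/(2m)$. Then

$$p_i-p_{i-1}=\sin(a-b)\sin(a+b)\le\frac\pi m\sin a\cos b,$$

and consequently

$$\frac{\gamma_t^2}{w_t-1+\gamma_t}=\frac{(p_i-p_{i-1})^2}{p_i(1-p_{i-1})}\le\frac{\pi^2}{m^2}.$$

Insert this in (4), sum over the block, and discard the nonnegative second sum in $J_k$. This proves the first inequality in (2).

By the definition of $U_{k+1}$, the function $\Delta_k$ is a minimum over $z\in X$ of functions

$$x\mapsto\frac\beta2\|z-x\|^2-\frac\beta2\|x-\theta_{s_{k+1}}\|^2+\text{const}(z).$$

Each is affine with slope of norm at most $\beta D$. So $\Delta_k$ is $\beta D$-Lipschitz, which proves the second inequality. $\square$

*Proof of Theorem 2.* Adding a constant to $f_t$ changes neither the actions nor the metrics, so assume $f_t(\theta_t)=0$. Since $\delta_t=0$ in the last block, Lemma 1 gives

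$$R(x)\le4\beta^2\sum_{t=1}^T\gamma_t^2\delta_t^2=\frac{8\pi^2\beta}{m^2}\sum_{k<K}E_k.\tag{5}$$

Lemma 2 gives $E_k\le\beta D^2$, so $\sum_{k<K}E_k\le\beta D^2T/m$. It also gives $\gamma_t\delta_t\le\sqrt2\pi D/m$, and hence $r_t\le9\beta D/m$.

Let $B_k$ be the cost paid in block $k$. The advantages in that block sum to

$$\sum_tA_t=B_k+P_k(x_{s_{k+1}})-U_k(x_{s_k}).\tag{6}$$

Thus, for $k<K$, (2) implies

$$E_k+B_k+U_{k+1}(x_{s_{k+1}})-U_k(x_{s_k})\le\max\Delta_k.$$

Summing and using $B_K=U_K(x_{s_K})$ yields

$$C_1^T(x)+\sum_{k<K}E_k\le U_1(x_0)+\sum_{k<K}\max\Delta_k.$$

Let $\ell_k$ be the sum of $\|\theta_t-\theta_{t-1}\|$ over block $k$. For points of $X$ we have $\|x-a\|^2-\|x-b\|^2\le2D\|a-b\|$. Following the stage minimizers therefore shows that

$$U_k(x)\le\frac\beta2\|x-\theta_{s_k}\|^2+\beta D\ell_k.$$

Hence $U_1(x_0)\le\beta D\ell_1$ and $\max\Delta_k\le\beta D\ell_{k+1}$, so

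$$C_1^T(x)+\sum_{k<K}E_k\le\beta DL_T.$$

All costs are nonnegative. With (5), this completes the local regret bound, and it bounds the dynamic regret by $\beta DL_T$.

Finally, (2) and (6) give $B_k\le U_k(x_{s_k})+\beta D^2$ for $k<K$. Let $B_k^*$ be the cost of an offline optimum in block $k$. Following that optimum gives

$$U_k(x_{s_k})\le B_k^*+\frac{\beta D^2}2(\mathbf 1_{k>1}+\mathbf 1_{k<K}).$$

The dynamic regret is therefore at most $2\beta D^2(K-1)\le2\beta D^2T/m$. $\square$

Finitely many gradients suffice for the cubic rate.

**Corollary 1.** *For $W\ge2$, an online algorithm using at most $(1+2lm^{3/2}/\beta)^n$ gradients of each $f_t$ achieves local regret at most $(16\pi^2+8)\beta^2D^2T/m^3$.*

*Proof.* Let $h=\beta D/(lm^{3/2})$ and query $\nabla f_t$ on an $h$-net of $X$ of size at most $(1+2D/h)^n$. Choose any $\hat f_t\in\mathcal F_X(l,G)$ consistent with the answers, and run RHWA on the $\hat f_t$. Since $\|\nabla\hat f_t-\nabla f_t\|\le2lh$ on $X$, each true residual exceeds the surrogate residual by at most $2lh$. Apply Theorem 2. $\square$

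**Remark 1.** Lemma 1 and the first inequality of (2) hold, with the same proofs, for any continuously differentiable $c_t(u,x)$ such that $\nabla_uc_t(u,\cdot)$ is $\beta$-Lipschitz. Taking $P_k=0$ then gives $R(x)\le8\pi^2\beta BT/m^3$, where $B$ bounds $|c_t(u,x)-c_t(u',x)|$. This covers smooth nonlinear dynamics $x_t=F_t(x_{t-1})+u_t$ with unconstrained inputs and smooth input costs.

## VI. Lower Bounds

In this section $X$ is a Euclidean ball of diameter $D$ centered at $x_0$. The constants $b_1,b_2>0$, specified in Appendix B, depend only on

$$\kappa=\min\{1,\ l/\beta,\ G/(\beta D)\}.$$

We have not optimized them. The first result places no limit on computation.

**Theorem 3.** *Let $n,W\ge1$, $T\ge b_2W$ and $L_T\ge2D$. Every randomized online algorithm satisfies*

$$\mathrm{LReg}(\mathcal A,L_T)\ge\frac{b_1\beta^2D}{W^2}\min\Big\{L_T,\frac{DT}W\Big\}.$$

So RHWA has the optimal dependence on $T$, $W$ and $L_T$, already in one dimension.

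A *$Q$-query algorithm* accesses the costs only through an oracle, which it calls at most $Q$ times in total on any input. At stage $t$, it may request $f_j(x)$ and $\nabla f_j(x)$ for any $j\le t+W-1$ and $x\in X$. Its other computations are unrestricted.

**Theorem 4.** *Let $W\ge1$, $T\ge b_2W$, $L_T\ge D/2$ and $Q+T\le\frac14e^{n/200}$. Every randomized $Q$-query algorithm satisfies*

$$\mathrm{LReg}(\mathcal A,L_T)\ge b_1\beta^2D^2\,\frac TW.$$

In this range, queries beyond those of RHGD improve the worst-case guarantee by at most a constant factor. For bounded path length the separation is larger than $W^2$: RHWA has total local regret $O(W^{-2})$, while the bound in Theorem 4 is linear in $T$.

The barrier persists when the algorithm can read the costs. Call a cost *explicit* if it is supplied as a program that evaluates it and its gradient exactly at rational points, within one fixed, sufficiently large polynomial time bound. A polynomial-time algorithm outputs rational actions in time polynomial in $n$ and the lengths of the programs it has received.

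**Theorem 5.** *Let $\beta=1$ and $D=2$. Fix $l,G>0$, $W\ge1$ and $T\ge b_2W$. Suppose that a randomized polynomial-time online algorithm satisfies $\mathbb E R(x)<b_1\beta^2D^2T/W$ for every $n$ and every sequence of explicit costs in $\mathcal F_X(l,G)$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

The proofs, given in Appendices B–E, share one construction. The costs in the window have two wells, and the costs just beyond it force the trajectory toward one of them. An algorithm that has committed to the other well must cross. If the wells drift apart slowly, crossing requires a residual of order $1/W$. If the destination well is deeper, crossing requires a residual of order one. Global optimization would notice the deeper well in time, but in high dimension it can be hidden from an efficient algorithm until after the commitment.

## VII. Conclusion

For smooth nonconvex costs with quadratic switching costs and unrestricted path length, the optimal local regret per stage is of order $W^{-3}$. For query-limited algorithms in high dimension it is of order $W^{-1}$, and randomized RHGD attains this rate. The finding of [1] that extra computation adds little therefore survives among efficient algorithms, but fails once computation is unlimited.

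Open questions include the sharp dependence on $l/\beta$, the rates for query budgets between those of Theorem 4 and Corollary 1, and the effect of prediction errors.

## Appendix

### A. Proof of Theorem 1

The Hessian of the total switching cost has norm at most $4\beta$, so $\nabla C_1^T$ is $L$-Lipschitz. Let $d_k=x^{(k)}-x^{(k-1)}$. The projection gives

$$-\nabla C_1^T(x^{(k-1)})-Ld_k\in\mathcal N_{X^T}(x^{(k)}).$$

This implies $R(x^{(k)})\le4L^2\|d_k\|^2$ and $\langle\nabla C_1^T(x^{(k-1)}),d_k\rangle\le-L\|d_k\|^2$. By smoothness, iteration $k$ lowers the cost by at least $L\|d_k\|^2/2$. Hence

$$\sum_{k=1}^WR(x^{(k)})\le8L\big(C_1^T(x^{(0)})-\min C_1^T\big)\le8LT\Big(GD+\frac{\beta D^2}2\Big).$$

Divide by $W$. $\square$

### B. The Hard Instances

Rescale so that $X$ is the unit ball, $x_0=0$ and $\beta=1$. This divides lengths by $D/2$ and residuals by $\beta D/2$. A function is admissible after rescaling if its gradient is $\kappa$-Lipschitz and has norm at most $\kappa$. Set

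$$\eta=\frac1{\lceil122/\kappa\rceil},\qquad\rho=1-\eta,\qquad\mu=\rho+\frac1\rho-2=\frac{\eta^2}\rho,\qquad\varepsilon=\frac{\eta^2}{20}.$$

Note that $\eta^2\le\mu\le\eta$. Let $N$ be the least integer with $4\rho^N\le\eta/20$, and put

$$b_1=\frac{\varepsilon^2}{32(2N+1)},\qquad b_2=2N+2.$$

For $0<a\le1/2$, define an increasing bijection of $\mathbb R$ and its inverse by

$$\Gamma_a(z)=\min\Big\{\frac{z+a}\rho-a,\ \rho z+\eta a\Big\},\qquad\Gamma_a^{-1}(z)=\max\Big\{\rho z-\eta a,\ a+\frac{z-a}\rho\Big\}.$$

We will use

$$\Gamma_{a'}\ge\Gamma_a+\eta(a'-a)\quad(a'\ge a),\qquad\Gamma_a^{-1}(z)=\rho z-\eta a\quad(z\le0).\tag{7}$$

Let $\omega_a(z)=\Gamma_a(z)+\Gamma_a^{-1}(z)-2z$. Building a force from a map and its inverse is McMillan's device for producing invariant curves [16]. With $d=a\eta/(2-\eta)\le a/3$,

$$\omega_a(z)=\begin{cases}\mu(z+a),&z\le-d,\\-2\eta z,&|z|\le d,\\\mu(z-a),&z\ge d.\end{cases}$$

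This is the derivative of an even function whose global minima are $\pm a$.

For a unit vector $v$ and a profile $\psi$, define

$$F_{v,\psi}(x)=\eta+\frac\mu2(\|x\|^2-z^2)+\int_0^z\psi,\qquad z=\langle v,x\rangle.$$

We use four kinds of profile:

- *Opening:* $\psi^0(z)=\mu z$. The cost is $F^0(x)=\eta+\frac\mu2\|x\|^2$ for every $v$.
- *Closing:* $\psi^1(z)=\mu(z-1)$. The cost is minimized at $v$.
- *Symmetric wells:* $\omega_a$. The cost is the same for $v$ and $-v$.
- *Hidden well:* $\psi^*(z)=\omega_{3/10}(z-\frac15)-\frac\mu{10}$. Since $\psi^*(z)=\mu z$ for $z\le\frac1{10}$, the cost equals $F^0$ wherever $\langle v,x\rangle\le\frac1{10}$.

Each profile is $2\eta$-Lipschitz, has $|\psi(0)|\le\mu$, and satisfies

$$\operatorname{sign}(z)\psi(z)\ge-\mu(1-|z|)\qquad(|z|\le1).\tag{8}$$

For $\psi^*$ and $z\ge0$, this holds because $\psi^*\ge-2\mu/5$ on $[0,3/5]$ and $\psi^*\ge0$ on $[3/5,1]$. The other cases follow directly from the formulas.

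Since $\nabla F_{v,\psi}(x)=\mu(x-zv)+\psi(z)v$, each of these costs satisfies, on $X$,

$$\eta/2\le F\le3\eta,\qquad\|\nabla F\|\le3\eta,\qquad\operatorname{Lip}(\nabla F)\le2\eta.\tag{9}$$

On the unit sphere, (8) gives $\langle\nabla F(x),x\rangle=\mu(1-z^2)+z\psi(z)\ge0$. Thus $\langle g_t,x_t\rangle\ge0$ whenever $\|x_t\|=1$, and adding an outward normal cannot shorten $g_t$. So if $t<T$ and $f_t=F_{v,\psi}$, then with $z_j=\langle v,x_j\rangle$,

$$r_t=\|g_t\|\ge|z_{t+1}-2z_t+z_{t-1}-\psi(z_t)|.\tag{10}$$

An *epoch* with direction $v$ consists of $N$ opening stages, then $W$ middle stages $\tau,\dots,\tau+W-1$, then $N$ closing stages. It must end before stage $T$. The action $x_\tau$ is chosen before any closing cost of the epoch is visible. There are two types of epoch:

- In a *drifting epoch*, stage $\tau+i$ has profile $\omega_{a_i}$ for $0\le i<W$, where $a_i=\frac14+\frac i{4W}$.
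- In a *hidden epoch*, every middle stage has profile $\psi^*$.

If $T\ge b_2W$, the number of consecutive epochs that fit is

$$H=\Big\lfloor\frac{T-1}{W+2N}\Big\rfloor\ge\frac T{4(2N+1)W}.\tag{11}$$

Stages after the last epoch repeat its closing cost.

**Lemma 3.** *Consider any trajectory in $X$.*

*(a) In a drifting epoch with $\langle v,x_\tau\rangle\le0$, some stage has $r_t>\varepsilon/W$.*

*(b) In a hidden epoch with $\langle v,x_\tau\rangle\le1/10$, some stage has $r_t>\varepsilon$.*

*Proof.* Suppose the conclusion fails, and shift time so that $\tau=0$. In both cases, all residuals of the epoch are at most $\varepsilon$.

*Closing and opening stages.* Let $u_i=(z_{i+1}-1)-\rho(z_i-1)$, so that $|u_i|\le4$. For $W\le i<W+N$, (10) gives $|u_i-u_{i-1}/\rho|\le\varepsilon$. Iterating $|u_{i-1}|\le\rho(|u_i|+\varepsilon)$ yields

$$|u_{W-1}|\le4\rho^N+\varepsilon/\eta\le\eta/10.$$

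Therefore

$$z_W\ge\rho z_{W-1}+9\eta/10.\tag{12}$$

Likewise, $u_i'=z_{i-1}-\rho z_i$ satisfies $|u'_{i+1}|\le\rho(|u'_i|+\varepsilon)$ for $-N\le i<0$. Therefore

$$z_{-1}\ge\rho z_0-\eta/10.\tag{13}$$

*Middle stages.* Suppose that a real sequence satisfies

$$\zeta_i\le\Gamma_a(\zeta_{i-1}),\qquad\zeta_{i+1}-2\zeta_i+\zeta_{i-1}\le\omega_a(\zeta_i)+\sigma.$$

Then $\zeta_{i-1}\ge\Gamma_a^{-1}(\zeta_i)$, and the definition of $\omega_a$ gives

$$\zeta_{i+1}\le\Gamma_a(\zeta_i)+\sigma.\tag{14}$$

In case (a), (7) and (13) give $z_{-1}\ge\Gamma_{a_0}^{-1}(z_0)$. Apply (14) with $\zeta=z$ and $\sigma=\varepsilon/W\le\eta(a_{i+1}-a_i)$. By (7) and induction, $z_i\le\Gamma_{a_i}(z_{i-1})$ for $0\le i\le W$. Since $a_W=1/2$, we obtain $z_W\le\rho z_{W-1}+\eta/2$.

In case (b), let $\zeta_i=z_i-1/5$ and $a=3/10$. Then $\zeta_0\le0$, and (13) reads

$$\zeta_{-1}\ge\rho\zeta_0-3\eta/10=\Gamma_a^{-1}(\zeta_0).$$

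Since $\varepsilon\le\mu/10$, (10) allows us to apply (14) with $\sigma=0$ at every middle stage. Hence $\zeta_W\le\rho\zeta_{W-1}+3\eta/10$. This again says that $z_W\le\rho z_{W-1}+\eta/2$.

Both cases contradict (12). $\square$

### C. Proof of Theorem 3

The rescaled path budget is $\tilde L=2L_T/D\ge4$. Use $H'=\min\{H,\lfloor\tilde L/3\rfloor\}$ drifting epochs. Choose their directions independently and uniformly from $\{\pm\mathbf e_1\}$, where $\mathbf e_1$ is the first coordinate vector.

Within an epoch, $\theta_t$ moves to $0$, then through the points $-a_i\mathbf e_1$, and then to $v$. This uses path length at most $1+\frac12+\frac32=3$, so every realization respects the budget.

The costs visible at stage $\tau$ do not depend on the direction of the current epoch. Hence $\langle v,x_\tau\rangle\le0$ with probability at least $1/2$. Lemma 3(a) gives

$$\mathbb ER\ge\frac{H'\varepsilon^2}{2W^2}.$$

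Some fixed choice of directions attains this bound. Use (11) and $\lfloor\tilde L/3\rfloor\ge\tilde L/6$, and multiply by $\beta^2D^2/4$ to undo the scaling. $\square$

### D. Proof of Theorem 4

Hiding a well in a random direction is a classical technique in oracle complexity [17]. For $v$ uniform on the unit sphere and fixed $x\in X$, the spherical cap bound [18, Lemma 2.2] gives

$$\Pr\big(\langle v,x\rangle\ge1/10\big)\le e^{-n/200}.\tag{15}$$

Let $f=(f_t)$ consist of $H$ hidden epochs with independent uniform directions. Fix one epoch, and condition on the other directions and on the algorithm's randomness. Run the algorithm through its choice of $x_\tau$, with the middle costs of this epoch replaced by $F^0$.

The queries of this run and its action $x_\tau$ are independent of $v$. By (15), with probability at least $3/4$ all of them have inner product less than $1/10$ with $v$. On this event, the run on $f$ receives the same answers and chooses the same $x_\tau$. By Lemma 3(b), each epoch of the run on $f$ thus contributes at least $\varepsilon^2$ to $R$ with probability at least $3/4$.

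It remains to reduce the path length. Draw a further independent uniform unit vector $\bar v$, and define

$$\chi(x)=\big(\max\{0,1-4\|x-\bar v\|^2\}\big)^2,\qquad\tilde f_t=(1-\chi)f_t.$$

Direct differentiation gives $\|\nabla\chi\|\le4$ and $\operatorname{Lip}(\nabla\chi)\le32$. By (9),

$$\|\nabla\tilde f_t\|\le15\eta,\qquad\operatorname{Lip}(\nabla\tilde f_t)\le(2+24+96)\eta\le\kappa.$$

Each $\tilde f_t$ is nonnegative and vanishes only at $\bar v$. So $\tilde f$ is admissible and has path length $1$, which is $D/2$ in the original units.

The run on $f$ is independent of $\bar v$ and involves at most $Q+T$ query and action points. By (15), with probability at least $3/4$ none of them lies in the support of $\chi$. The runs on $f$ and $\tilde f$ then have the same actions and residuals.

Each epoch of the run on $\tilde f$ therefore contributes at least $\varepsilon^2$ with probability at least $1/2$, and $\mathbb ER\ge H\varepsilon^2/2$. Fix directions attaining this bound, use (11), and undo the scaling. $\square$

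### E. Proof of Theorem 5

We use two known results.

- *List decoding* [19]. Given $S\subset\mathbb F_q^2$ and $k\ge1$, one can list in time polynomial in $q$ and $k$ all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{k|S|}$ points of $S$.
- *Isolation* [20]. There is a randomized polynomial-time map on Boolean formulas that preserves unsatisfiability and, with inverse-polynomial probability, sends a satisfiable formula to one with exactly one satisfying assignment.

*Encoding assignments.* Consider formulas of length $k$, and pad their assignments with zeros to $k$ bits. Let $q$ be the least power of $4$ with $q\ge10^8k$. Let $n=q^2$ and index the coordinates by $\mathbb F_q^2$. For $y\in\{0,1\}^k$, define a polynomial and a rational unit vector by

$$\varphi_y(\xi)=\sum_{j=1}^ky_j\xi^{j-1},\qquad v_y=q^{-1/2}\sum_{\xi\in\mathbb F_q}\mathbf e_{(\xi,\varphi_y(\xi))}.$$

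Given rational $x\in X$, we can list in polynomial time all $y$ with $\langle v_y,x\rangle\ge1/10$. To do so, let $S$ be the set of coordinates at which $x$ is at least $1/(20\sqrt q)$. Then $|S|\le400q$. Coordinates outside $S$ contribute at most $1/20$ to $\langle v_y,x\rangle$. By Cauchy–Schwarz, the graph of $\varphi_y$ must contain at least $q/400$ points of $S$. Since $q/400>\sqrt{400kq}$, list decoding finds $y$.

*Explicit costs.* Let $\Phi$ have a unique satisfying assignment $y$, and write $v_\Phi=v_y$. Consider the program that, on input $x$, computes the list above and tests each member against $\Phi$. If it finds $y$, it evaluates $F_{v_y,\psi^*}$ and its gradient. Otherwise it evaluates $F^0$ and its gradient.

This program computes $F_{v_\Phi,\psi^*}$ exactly, since the two costs agree where $\langle v_\Phi,x\rangle\le1/10$ and all their coefficients and breakpoints are rational. It can be written in polynomial time from $\Phi$ alone. In a hidden epoch with direction $v_\Phi$, only the closing costs require knowledge of $y$.

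*Using the algorithm.* We argue as in the student–teacher method of [21]. Call a list $\Phi_1,\dots,\Phi_{j-1}$ of uniquely satisfiable formulas of length $k$, with $1\le j\le H$, *helpful* if it has the following property. When these formulas define the first $j-1$ epochs, every uniquely satisfiable $\Phi$ of length $k$ placed in epoch $j$ satisfies

$$\Pr\big(\langle v_\Phi,x_\tau\rangle>1/10\big)\ge1/2.$$

Suppose no list is helpful. Then we can choose $\Phi_1,\dots,\Phi_H$ successively so that this probability is below $1/2$ in every epoch. Later choices do not affect earlier probabilities, because the algorithm is online. Lemma 3(b) and (11) give $\mathbb ER\ge H\varepsilon^2/2\ge4b_1T/W$, contrary to the hypothesis.

So a helpful list exists for every $k$. Take it, together with its satisfying assignments, as advice of polynomial length. Given $\Phi$, simulate the algorithm through stage $\tau$ of epoch $j$, which does not require the closing costs of that epoch. Decode $x_\tau$ and test the resulting assignments. If $\Phi$ is uniquely satisfiable, this finds its assignment with probability at least $1/2$. On any input, we stop the simulation at its polynomial time bound and accept only a verified assignment.

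Isolation now gives a randomized polynomial-time algorithm with polynomial advice for satisfiability. Repeat it until the error probability is below $2^{-k'}$ on inputs of length $k'$. Some random string then works for all inputs of that length and can be added to the advice. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$. $\square$
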